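\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\bbR}{\mathbb R}
\newcommand{\bbZ}{\mathbb Z}
\newcommand{\bbN}{\mathbb N}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbE}{\mathbb E}
\newcommand{\W}{\boldsymbol{\mathcal W}_n}
\newcommand{\E}{\mathcal E}
\newcommand{\bP}{\mathbf P}
\newcommand{\bL}{\mathbf L}
\newcommand{\bU}{\mathbf U}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bG}{\boldsymbol\Gamma}
\newcommand{\be}{\mathbf e}
\newcommand{\one}{\mathbf 1}
\newcommand{\toP}{\stackrel{\bbP}{\to}}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\mean}{mean}
\DeclareMathOperator{\ICSD}{ICSD}
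\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{On the consistency of spectral clustering for the Hurst distribution:\\ a short proof and a necessary correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Hurst distribution describes the scaling exponents of a high-dimensional fractal system. Abry, Didier, Orejola and Wendt estimate it by spectral clustering of wavelet log-eigenvalues, followed by a model selection step. Their main theorem asserts that this recovers the number, locations and probabilities of the Hurst modes. We show by an example with four modes that the theorem is false as stated. We then give a short proof that its entire conclusion holds, under the same hypotheses, once one check is added to the selection step. The same proof shows that the unmodified algorithm is always consistent in the sense of weak convergence, and that it satisfies the entire conclusion in the cases worked out in the original argument. The required random matrix estimate is proved directly, by a second moment computation.
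\end{abstract}

\section{Introduction}

A \textit{fractal} time series has no preferred time scale, and its behavior across scales is summarized by a \textit{Hurst exponent}. When $p$ such series are linearly mixed, their exponents can be read off the eigenvalues of a \textit{wavelet random matrix}, which is the sample second moment matrix of the wavelet coefficients at a large scale. \textit{Spectral clustering} groups data by means of the eigenvectors of a graph Laplacian. Applied to the log-eigenvalues of a wavelet random matrix, it yields an estimator of the law $\pi(dH)$ of the exponents, the \textit{Hurst distribution}. The unknowns are the number $r$ of its modes, together with
\begin{equation}\label{e:modes}
0<\breve H_1<\dots<\breve H_r<1\quad\text{and}\quad \pi_i=\pi(\{\breve H_i\})>0,\quad i=1,\dots,r.
\end{equation}

In this paper, we revisit the estimator of this kind constructed by Abry, Didier, Orejola and Wendt (2025), a work we cite as ADOW. Their algorithm, \textbf{WRMSM}, performs spectral clustering for each threshold $\varepsilon$ in a finite grid. It keeps the result with the least \textit{intra-cluster standard deviation} (ICSD). Theorem 3.1 of ADOW states that $r$ and all the parameters \eqref{e:modes} are consistently estimated, provided some threshold in the grid is below the least distance $\Delta_{\min}$ between modes.

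Our aim is a simpler proof. However, \textit{the theorem is false as stated}, so it cannot be proved in its literal form. In Proposition \ref{p:counter}, all its hypotheses hold with $r=4$, and the algorithm returns about $9p/11$ clusters. What we prove instead is Theorem \ref{t:main}. It gives the entire conclusion, with no further hypothesis on the model or on the grid, if the selection is restricted to thresholds whose largest Laplacian eigengap starts at zero. For the unmodified algorithm, it shows that the estimated distribution always converges weakly to $\pi(dH)$, and that overestimating $r$ is the only possible failure. It also rules out this failure for a class of grids that includes those treated in detail in ADOW.

The original proof determines the output of spectral clustering for each threshold. Its longest part, Lemma B.3$(ii)$ of ADOW, claims that the ICSD stays away from zero when $\varepsilon>\Delta_{\min}$. This is argued when a single pair of modes lies within $\varepsilon$, and the general case is left as an adaptation. The claim fails in our example, where three modes form a chain.

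We examine only one small threshold and the selected one. The small threshold has vanishing ICSD, and hence so does the selected one. The ICSD bounds the average displacement when each point is moved to the mean of its cluster. Therefore the selected estimator is close to $\pi(dH)$, however its clusters were produced. It only remains to see that there are at most $r$ clusters. In addition, ADOW imports a uniform bound on the log-eigenvalues from Abry et al.\ (2024). We prove this bound from two elementary estimates in the Frobenius norm.

Several ingredients come from earlier work. The comparison of eigenvalues at the end of Lemma \ref{l:eig}, and the use of continuous time as a reference, follow Abry et al.\ (2024). The decorrelation of wavelet coefficients goes back to Flandrin (1992) and Tewfik and Kim (1992). Viewing a clustering cost as a transport cost is a classical idea in \textit{quantization} (Pollard (1982); see also Canas and Rosasco (2012)). The facts on \textit{graph Laplacians} that we use are standard (Merris (1998), von Luxburg (2007)). The counterexample exploits a known weakness of the unnormalized Laplacian: eigenvalues in the range of the degrees can have localized eigenvectors (von Luxburg et al.\ (2008)), which may break a clique into single points (Lutzeyer and Walden (2017)). Other work on the \textit{clustering of Hurst exponents} includes the precursor of ADOW by Orejola et al.\ (2024) and the bootstrap-based graphs of Lucas et al.\ (2026). We know of no other proof, and of no earlier correction, of the theorem in ADOW.

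Section \ref{s:prelim} sets up the model. Section \ref{s:main} describes the algorithm and states the results, and Section \ref{s:concl} discusses their scope. The proofs are in the Appendix. The proof of Theorem \ref{t:main} does not depend on the counterexample.

\section{Preliminaries and assumptions}\label{s:prelim}

Eigenvalues $\lambda_\ell$, singular values $\sigma_\ell$ and order statistics $x_{(\ell)}$ are listed in increasing order. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The coordinate vectors of $\bbR^p$ are $\be_\ell$, and $\one_S=\sum_{\ell\in S}\be_\ell$. Limits are taken as $n\to\infty$, and ``w.h.p.'' means with probability tending to $1$.

\subsection{Wavelet random matrices}

Let $\phi$ and $\psi$ be the scaling function and wavelet of an orthonormal multiresolution analysis. They satisfy the conditions ($W1$--$W3$) of ADOW, recalled in Appendix \ref{s:wavelets}. At a dyadic scale $s$, the wavelet coefficients of an $\bbR^p$-valued sequence $Y$ are
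\begin{equation}\label{e:D}
\mathcal D(s,k)=s^{1/2}\int_\bbR\psi(x)\,\widetilde Y\big(s(x+k)\big)\,dx,\qquad \widetilde Y(t):=\sum_{q\in\bbZ}Y(q)\phi(t-q).
\end{equation}
For a fixed octave $j\in\bbN\cup\{0\}$ and a dyadic scaling factor $a=a(n)$, the wavelet random matrix is
\begin{equation}\label{e:W}
\W=\frac1N\sum_{k=1}^N\mathcal D(s,k)\mathcal D(s,k)^\top,\qquad s=a2^j,\quad N=n/s.
\end{equation}
As in ADOW, only coefficients unaffected by the borders of the sample $Y(1),\dots,Y(n)$ are used, and the indexing in \eqref{e:W} is a convention. Our proofs apply to any $N\sim n/s$ consecutive shifts.

\subsection{Measurements and assumptions}

The model is that of ADOW, with dimension $p=p(n)$.

\medskip
\noindent{\sc Assumption $(A1)$}: $\pi(dH)$ has the $r$ atoms \eqref{e:modes} as its support, and
\begin{equation}\label{e:balance}
\pi_{(i+1)}-\pi_{(i)}<\pi_{(1)},\quad i=1,\dots,r-1.
\end{equation}

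\noindent{\sc Assumption $(A2)$}: $H_1,\dots,H_p$ are i.i.d.\ with law $\pi(dH)$. Given them, the coordinates $X_1,\dots,X_p$ of the process $X$ are independent standard fractional Brownian motions with these exponents. That is, $X_\ell$ is centered Gaussian, $X_\ell(0)=0$, and $X_\ell(t)-X_\ell(t')$ has variance $|t-t'|^{2H_\ell}$.

\medskip
\noindent{\sc Assumption $(A3)$}: $Y(t)=\bP X(t)$, where $\bP=\bP(n)$ is an invertible random $p\times p$ matrix independent of $X$.

\medskip
\noindent{\sc Assumption $(A4)$}: with $\varpi=\breve H_1$,
$$
p<\frac{n}{a2^j},\qquad \frac an+\frac{n}{a^{1+2\varpi}}\to0,\qquad p\to\infty,\qquad p=o\big(\sqrt{n/a}\,\big).
$$

\noindent{\sc Assumption $(A5)$}: $\log\sigma_1(\bP)/\log a\toP0$ and $\log\sigma_p(\bP)/\log a\toP0$.

\begin{remark}
Condition \eqref{e:balance} is printed in ADOW, as (2.10), without ordering the $\pi_i$. The proofs there apply it to the ordered values, and we state it accordingly. The unordered form would allow $(\pi_1,\pi_2)=(0.9,0.1)$, for which the eigengap rule fails even at small thresholds (see Lemma \ref{l:graph}$(iii)$). Our counterexample satisfies both forms.
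\end{remark}

\subsection{Spectral graph theory}

Given $x_1,\dots,x_p\in\bbR$ and $\varepsilon>0$, the \textit{$\varepsilon$-threshold graph} on $\{1,\dots,p\}$ joins $\ell\ne\ell'$ when $|x_\ell-x_{\ell'}|<\varepsilon$. The \textit{Laplacian} $\bL$ of a graph is its diagonal matrix of degrees minus its adjacency matrix. The \textit{closed neighborhood} of a vertex consists of that vertex and its neighbors. A \textit{clique} is a set of pairwise adjacent vertices.

\section{Main result}\label{s:main}

The data to be clustered are the \textit{wavelet log-eigenvalues}
\begin{equation}\label{e:Hhat}
\widehat H_\ell=\frac{\log\lambda_\ell(\W)}{2\log a}-\frac12,\quad \ell=1,\dots,p.
\end{equation}
They are finite w.h.p., by Lemma \ref{l:eig}. Let $G_\varepsilon$ be their $\varepsilon$-threshold graph.

\begin{definition}
For a nonempty set $C\subseteq\{1,\dots,p\}$, put
$$
\mean(C)=\frac1{|C|}\sum_{\ell\in C}\widehat H_\ell,\qquad
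\sd(C)=\Big(\frac1{|C|}\sum_{\ell\in C}\big(\widehat H_\ell-\mean(C)\big)^2\Big)^{1/2}.
$$
A \textit{clustering scheme} is a partition $\mathcal C=\{C_1,C_2,\dots\}$ of $\{1,\dots,p\}$, labeled by increasing means. Its intra-cluster standard deviation and its estimators are
$$
\ICSD(\mathcal C)=\sum_i\sd(C_i),\qquad \widehat{\breve H}_i=\mean(C_i),\qquad \widehat\pi_i=\frac{|C_i|}{p}.
$$
The \textit{estimated distribution} $\widehat\pi$ places mass $\widehat\pi_i$ at $\widehat{\breve H}_i$.
\end{definition}

Let $\Delta_{\min}=\min_{i\ne k}|\breve H_i-\breve H_k|$, with $\Delta_{\min}=\infty$ if $r=1$. Fix a grid $\E$ such that
\begin{equation}\label{e:grid}
\E\subseteq(0,\infty)\text{ is finite}\quad\text{and}\quad\min\E<\Delta_{\min}.
\end{equation}
ADOW considers grids of the form $\{kM/m:k=1,\dots,m\}\setminus\{\Delta_{\min}\}$ that satisfy \eqref{e:grid}. The following box describes their algorithm and our variant of it.

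\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}\small
\begin{center}pseudocode for \textbf{WRMSM} and \textbf{WRMSM}$_0$\end{center}
\textbf{Input}: $\E$ and $\widehat H_1,\dots,\widehat H_p$. Steps 1 and 2 are run for each $\varepsilon\in\E$.

\medskip
\textbf{Step 1}: Find the eigenvalues $\theta_1\le\dots\le\theta_p$ of the Laplacian of $G_\varepsilon$. Let $\widehat r_\varepsilon$ be an index $\ell<p$ that maximizes $\theta_{\ell+1}-\theta_\ell$.

\medskip
\textbf{Step 2}: Let the columns of $\bU$ be orthonormal eigenvectors for $\theta_1,\dots,\theta_{\widehat r_\varepsilon}$. Apply $k$-means with $\widehat r_\varepsilon$ centers to the $p$ rows of $\bU$. Call the resulting scheme $\mathcal C_\varepsilon$.

\medskip
\textbf{Step 3} (\textbf{WRMSM}): Let $\varepsilon_{ms}$ minimize $\ICSD(\mathcal C_\varepsilon)$ over $\E$.

\medskip
\textbf{Step 3} (\textbf{WRMSM}$_0$): Let $\varepsilon_{ms}$ minimize $\ICSD(\mathcal C_\varepsilon)$ over those $\varepsilon\in\E$ for which $\theta_{\widehat r_\varepsilon}=0$ (over $\E$ if there are none).

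\medskip
\textbf{Output}: $\widehat r=\widehat r_{\varepsilon_{ms}}$ and the estimators of $\mathcal C_{\varepsilon_{ms}}$.
\end{minipage}}
\end{center}

Here $k$-means is the iteration specified in Appendix E of ADOW. The initial centers are arbitrary distinct data points. Each point is assigned to its nearest center, each center is moved to the mean of its points, and this is repeated until no center moves. Ties are broken by any fixed ordering of the centers, so equal points always share a cluster. Empty clusters, if any, are dropped.

For $\eta>0$, consider the event
\begin{equation}\label{e:Omega}
\Omega_n(\eta)=\{\widehat r=r\}\cap\Big\{\max_{i\le r}|\widehat{\breve H}_i-\breve H_i|<\eta\Big\}\cap\Big\{\max_{i\le r}|\widehat\pi_i-\pi_i|<\eta\Big\}.
\end{equation}
Theorem 3.1 of ADOW is the assertion that $\bbP(\Omega_n(\eta))\to1$ for \textbf{WRMSM}.

Call $\varepsilon$ \textit{separating} if the modes can be divided into groups so that distances within a group are less than $\varepsilon$ and distances between groups are greater than $\varepsilon$. Every $\varepsilon<\Delta_{\min}$ is separating. So is the threshold analyzed in the proof of Lemma B.3$(ii)$ of ADOW, where one group is a pair and the others are single modes.

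\begin{theorem}\label{t:main}
Assume ($A1$--$A5$), ($W1$--$W3$) and \eqref{e:grid}, and let $\eta>0$.
\begin{itemize}
\item[$(i)$] For \textbf{WRMSM}$_0$, $\bbP(\Omega_n(\eta))\to1$.
\item[$(ii)$] For \textbf{WRMSM}, $\widehat\pi$ converges weakly to $\pi$ in probability, and
\begin{equation}\label{e:criterion}
\bbP(\Omega_n(\eta))=\bbP(\widehat r\le r)+o(1).
\end{equation}
\item[$(iii)$] For \textbf{WRMSM}, $\bbP(\Omega_n(\eta))\to1$ if every $\varepsilon\in\E$ is separating. In particular, this holds whenever $r\le2$ and $\Delta_{\min}\notin\E$.
\end{itemize}
\end{theorem}

The next proposition shows that the extra condition in $(iii)$ cannot simply be deleted.

\begin{proposition}\label{p:counter}
Take any wavelet satisfying ($W1$--$W3$), and let
$$
(\breve H_1,\dots,\breve H_4)=(0.5,\,0.6,\,0.7,\,0.9),\qquad(\pi_1,\dots,\pi_4)=\tfrac1{11}(3,2,3,3),\qquad \bP=\diag(1,2,1,2,\dots),
$$
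$$
j=0,\qquad a=2^{\lfloor(2/3)\log_2n\rfloor},\qquad p=\lfloor n^{1/7}\rfloor,\qquad \E=\{0.075,\,0.15\}\quad(M=0.15,\ m=2).
$$
The hypotheses of Theorem 3.1 of ADOW hold, but the output of \textbf{WRMSM} satisfies $\widehat r/p\toP9/11$, however $k$-means is initialized. In particular, $\bbP(\Omega_n(\eta))\to0$ for every $\eta>0$.
\end{proposition}

\begin{remark}\
\begin{itemize}
\item[$(i)$] Parts $(i)$ and $(ii)$ of the theorem allow $\Delta_{\min}\in\E$, a value that ADOW excludes.
\item[$(ii)$] The check in \textbf{WRMSM}$_0$ does not require deciding numerically whether an eigenvalue is zero. It says that $\widehat r_\varepsilon$ is at most the number of connected components of $G_\varepsilon$. This number is $1+|\{\ell:\widehat H_{\ell+1}-\widehat H_\ell\ge\varepsilon\}|$.
\item[$(iii)$] Remark 3.1 of ADOW warns that very small thresholds may produce single-point clusters, which lower the ICSD artificially. In Proposition \ref{p:counter}, such clusters come from a fixed threshold larger than $\Delta_{\min}$. For all but finitely many threshold values, a failure always involves a number of clusters proportional to $p$ (Remark \ref{r:dichotomy}).
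\end{itemize}
\end{remark}

\section{Conclusion and discussion}\label{s:concl}

Selection by the ICSD recovers the Hurst distribution as soon as one candidate scheme is accurate. It does not by itself recover the number of modes, because it puts no penalty on extra clusters. An upper bound on their number must come from elsewhere. It holds automatically for separating grids, and one check enforces it for every grid.

The counterexample uses a matrix $\bP$ of condition number $2$. It therefore does not contradict the simulations in ADOW, where $\bP$ is orthogonal. We have not studied the finite-sample performance of \textbf{WRMSM}$_0$, and, like the theorem in ADOW, our results concern grids that do not depend on the data.

\appendix

\section{Wavelet framework}\label{s:wavelets}

The functions $\phi$ and $\psi$ are real, the integer shifts of $\phi$ are orthonormal, and $\widehat f(\xi)=\int f(t)e^{-\mathrm i\xi t}dt$.

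\medskip
\noindent{\sc Assumption $(W1)$}: $\psi$ has unit $L^2$ norm and exactly $N_\psi\ge2$ vanishing moments. In particular, $\int\psi(t)\,dt=\int t\psi(t)\,dt=0$.

\medskip
\noindent{\sc Assumption $(W2)$}: $\phi$ and $\psi$ are integrable with compact support, and $\widehat\phi(0)=1$.

\medskip
\noindent{\sc Assumption $(W3)$}: $\sup_\xi|\widehat\psi(\xi)|(1+|\xi|)^\alpha<\infty$ for some $\alpha>1$. In particular, $\psi$ is bounded.

\medskip
We need two standard consequences. First, orthonormality gives $\sum_k|\widehat\phi(\xi+2\pi k)|^2=1$ a.e. Since $\widehat\phi$ is continuous and $\widehat\phi(0)=1$, it follows that $\widehat\phi(2\pi k)=0$ for $k\ne0$. These values are the Fourier coefficients of the periodization of $\phi$, so
\begin{equation}\label{e:unity}
\sum_{q\in\bbZ}\phi(t-q)=1\quad\text{for a.e.\ }t.
\end{equation}

Second, let $B_H$ be a standard fractional Brownian motion. As $\int\psi=0$, the centered Gaussian sequence $\int\psi(x)B_H(x+k)\,dx$, $k\in\bbZ$, is stationary with autocovariance
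$$
\gamma_H(k)=-\frac12\iint\psi(x)\psi(y)\,|k+x-y|^{2H}\,dx\,dy.
$$
It satisfies
\begin{equation}\label{e:gamma}
\gamma_H(0)>0\qquad\text{and}\qquad\sum_{k\in\bbZ}\gamma_H(k)^2<\infty.
\end{equation}
Indeed, $|t|^{2H}=c_H\int(1-\cos t\xi)|\xi|^{-2H-1}d\xi$ with $c_H>0$, so $\gamma_H(0)=\frac{c_H}2\int|\widehat\psi(\xi)|^2|\xi|^{-2H-1}d\xi>0$. Also, by $(W1)$, $\psi(x)\psi(y)$ integrates to zero against every polynomial of degree at most $3$ in $x-y$. Taylor's formula then gives $\gamma_H(k)=O(|k|^{2H-4})$.

\section{Main proofs and auxiliary results}

Throughout, define the \textit{classes} $V_i$, their sizes $p_i$ and the error $\rho_n$ by
$$
V_i=\{\ell:H_{(\ell)}=\breve H_i\},\qquad p_i=|V_i|,\qquad\rho_n=\max_{\ell\le p}|\widehat H_\ell-H_{(\ell)}|.
$$
By the law of large numbers, $p_i/p\toP\pi_i$. The first lemma contains all that we need about random matrices.

\begin{lemma}\label{l:eig}
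Assume ($A1$--$A5$) and ($W1$--$W3$), and let $\bG=\diag\big(\gamma_{H_\ell}(0)^{1/2}s^{H_\ell+1/2}\big)_{\ell\le p}$. Then
\begin{equation}\label{e:eig}
\max_{\ell\le p}\Big|\frac{\lambda_\ell(\W)}{\sigma_\ell(\bP\bG)^2}-1\Big|\toP0\qquad\text{and}\qquad\rho_n\toP0.
\end{equation}
\end{lemma}

\begin{proof}
Expectations are conditional on $H_1,\dots,H_p$. The constants $K$ depend only on $\phi$, $\psi$ and the modes. By \eqref{e:D} and \eqref{e:W}, $\W=\bP\bG\bZ\bZ^\top\bG\bP^\top$, where $\bZ$ is the $p\times N$ matrix with entries
$$
\bZ_{\ell k}=\frac{s^{-H_\ell}}{\sqrt{N\gamma_{H_\ell}(0)}}\int\psi(x)\,\widetilde X_\ell\big(s(x+k)\big)\,dx.
$$
Define $\bZ_0$ by the same formula, with $X_\ell$ in place of its interpolation $\widetilde X_\ell$.

By self-similarity, the rows of $\sqrt N\bZ_0$ are independent, centered, stationary Gaussian sequences with autocovariances $\gamma_{H_\ell}(k)/\gamma_{H_\ell}(0)$. So $\bbE\,\bZ_0\bZ_0^\top=I$, and the $(\ell,\ell')$ entry of $\bZ_0\bZ_0^\top$ has variance
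$$
\frac{1+\one_{\{\ell=\ell'\}}}{N^2}\sum_{k,k'=1}^N\frac{\gamma_{H_\ell}(k-k')\,\gamma_{H_{\ell'}}(k-k')}{\gamma_{H_\ell}(0)\,\gamma_{H_{\ell'}}(0)}\le\frac KN,
$$
by \eqref{e:gamma} and the Cauchy--Schwarz inequality. Hence, by $(A4)$,
\begin{equation}\label{e:frob1}
\bbE\|\bZ_0\bZ_0^\top-I\|_F^2\le Kp^2/N\to0.
\end{equation}

Next, let $\Phi(t)=\sum_q|\phi(t-q)|$. By \eqref{e:unity}, $\widetilde X_\ell(t)-X_\ell(t)=\sum_q\phi(t-q)(X_\ell(q)-X_\ell(t))$ for a.e.\ $t$. Since $\phi$ has compact support, this has $L^2(\bbP)$ norm at most $K\Phi(t)$. The function $\Phi$ is $1$-periodic and locally integrable, and $\psi$ is bounded with compact support, so $\int|\psi(x)|\Phi(s(x+k))\,dx\le K$. By Minkowski's inequality, each entry of $\bZ-\bZ_0$ thus has second moment at most $Ks^{-2\varpi}/N$. Hence, again by $(A4)$,
\begin{equation}\label{e:frob2}
\bbE\|\bZ-\bZ_0\|_F^2\le Kp\,s^{-2\varpi}\le Kn/a^{1+2\varpi}\to0.
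\end{equation}

By \eqref{e:frob1} and \eqref{e:frob2}, $\zeta:=\|\bZ\bZ^\top-I\|\toP0$. In the positive semidefinite order,
$$
(1-\zeta)\,\bP\bG^2\bP^\top\preceq\W\preceq(1+\zeta)\,\bP\bG^2\bP^\top,
$$
so the min-max principle gives the first limit in \eqref{e:eig}. It also gives $\sigma_1(\bP)\sigma_\ell(\bG)\le\sigma_\ell(\bP\bG)\le\sigma_p(\bP)\sigma_\ell(\bG)$. Finally, $\log\sigma_\ell(\bG)=(H_{(\ell)}+\frac12)\log a+O(1)$ uniformly in $\ell$, and $a\to\infty$ by $(A4)$. The second limit now follows from \eqref{e:Hhat} and $(A5)$.
\end{proof}

The second lemma is deterministic.

\begin{lemma}\label{l:graph}
Suppose $G_\varepsilon$ has an edge. Let $\theta^-=\theta_{\widehat r_\varepsilon}$ and $\theta^+=\theta_{\widehat r_\varepsilon+1}$ be the ends of the gap chosen in Step 1.
\begin{itemize}
\item[$(i)$] If $\theta^-=0$, then $G_\varepsilon$ has $\widehat r_\varepsilon$ connected components, and they are the clusters of $\mathcal C_\varepsilon$.
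\item[$(ii)$] Suppose the vertices in a set $S$ have the same closed neighborhood, of size $d$. Then $\bL\mathbf x=d\mathbf x$ for every zero-sum vector $\mathbf x$ supported on $S$. If $d>\theta^-$, the rows of $\bU$ indexed by $S$ coincide, so $S$ lies in one cluster.
\item[$(iii)$] If $G_\varepsilon$ is a disjoint union of cliques of sizes at least $2$, the nonzero eigenvalues of $\bL$ are these sizes.
\end{itemize}
\end{lemma}

\begin{proof}
The form $\mathbf x^\top\bL\mathbf x$ is the sum of $(x_\ell-x_{\ell'})^2$ over the edges. So $\ker\bL$ consists of the vectors that are constant on components. Also $\theta_1=0<\theta_p$, whence $\theta^-<\theta^+$.

$(i)$ The columns of $\bU$ form a basis of $\ker\bL$. Its rows are therefore constant on each of the $\widehat r_\varepsilon$ components, and they take $\widehat r_\varepsilon$ distinct values because $\bU$ has that rank. These values must be the initial centers, and $k$-means stops at once.

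$(ii)$ If $T$ is the common closed neighborhood, then $\bL\be_\ell=d\be_\ell-\one_T$ for $\ell\in S$. This gives the first claim. If $d>\theta^-$, then $\be_\ell-\be_{\ell'}$ is orthogonal to the columns of $\bU$ for all $\ell,\ell'\in S$.

$(iii)$ Apply $(ii)$ to each clique. The resulting eigenvectors and $\ker\bL$ span $\bbR^p$.
\end{proof}

\medskip
\noindent{\sc Proof of Theorem \ref{t:main}}: We may assume $\eta<\Delta_{\min}/2$. The following hold w.h.p., the first by \eqref{e:balance} and the second because $\rho_n\toP0$ and $\E$ is finite.
\begin{itemize}
\item[(a)] $p_{(1)}\ge2$, and $p_{(i+1)}-p_{(i)}<p_{(1)}$ for all $i<r$.
\item[(b)] For all $\varepsilon\in\E$, two vertices $\ell\ne\ell'$ are adjacent in $G_\varepsilon$ if $|H_{(\ell)}-H_{(\ell')}|<\varepsilon$, and are not adjacent if $|H_{(\ell)}-H_{(\ell')}|>\varepsilon$.
\end{itemize}
We work on this event. Each class is then a clique, so every $G_\varepsilon$ has at most $r$ components. By Lemma \ref{l:graph}$(i)$,
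\begin{equation}\label{e:atmost}
\theta_{\widehat r_\varepsilon}=0\quad\Longrightarrow\quad\widehat r_\varepsilon\le r.
\end{equation}

We first prove $(i)$ and $(ii)$. For $\varepsilon=\min\E$, the graph $G_\varepsilon$ is the disjoint union of the cliques $V_i$. By (a) and Lemma \ref{l:graph}$(iii)$, its largest eigengap is the one from $0$ to $p_{(1)}$. Thus this threshold competes in Step 3 of both algorithms, and $\mathcal C_\varepsilon=\{V_1,\dots,V_r\}$. As $\sd(V_i)\le\rho_n$, either algorithm selects a scheme with $\ICSD(\mathcal C_{\varepsilon_{ms}})\le r\rho_n$.

Let $\mu_\ell$ be the mean of the selected cluster that contains $\ell$, so that $\widehat\pi$ is the empirical distribution of $\mu_1,\dots,\mu_p$. By the triangle and Cauchy--Schwarz inequalities,
\begin{equation}\label{e:key}
\frac1p\sum_{\ell=1}^p|\mu_\ell-H_{(\ell)}|\ \le\ \rho_n+\sum_{C\in\mathcal C_{\varepsilon_{ms}}}\frac{|C|}p\,\sd(C)\ \le\ (r+1)\rho_n\ \toP\ 0.
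\end{equation}
The intervals $J_i=(\breve H_i-\eta,\breve H_i+\eta)$ are disjoint. By \eqref{e:key}, $|\mu_\ell-H_{(\ell)}|<\eta$ for all but a vanishing fraction of the indices. Hence $\widehat\pi(J_i)\toP\pi_i$ for each $i$. Since $\eta$ can be arbitrarily small, $\widehat\pi$ converges weakly to $\pi$ in probability.

In particular, w.h.p.\ each $J_i$ contains a cluster mean and $|\widehat\pi(J_i)-\pi_i|<\eta$. If also $\widehat r\le r$, then each $J_i$ contains the mean of exactly one cluster, and $\Omega_n(\eta)$ occurs. This proves \eqref{e:criterion} for both algorithms, and hence $(ii)$. Part $(i)$ follows from \eqref{e:criterion} and \eqref{e:atmost}.

We turn to $(iii)$. By \eqref{e:criterion} and \eqref{e:atmost}, it suffices to show that $\theta^-=0$ w.h.p.\ at the threshold $\varepsilon_{ms}$. By (b), $G_{\varepsilon_{ms}}$ is a disjoint union of cliques, each of which is a union of classes. Moreover, w.h.p.\ no selected cluster contains two whole classes, since the left side of \eqref{e:key} would then be at least $\Delta_{\min}\,p_{(1)}/p$.

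On this event, suppose $\theta^->0$. The nonzero eigenvalues are clique sizes, so they are at least $p_{(1)}$. Thus $\theta^-\ge p_{(1)}$. Also $\theta^+-\theta^-\ge p_{(1)}$, because the chosen gap is at least as wide as the gap above $0$. By Lemma \ref{l:graph}$(ii)$, each of the cliques that has more than $\theta^-$ vertices lies in one cluster, and so it is a single class. The class sizes above $\theta^-$ are therefore exactly the eigenvalues above $\theta^-$, the least of which is $\theta^+$. So the sequence $p_{(1)},\dots,p_{(r)}$ jumps from at most $\theta^-$ to $\theta^+$. This jump is at least $p_{(1)}$, contradicting (a). \hfill$\Box$

\begin{remark}\label{r:dichotomy}
Suppose no $\varepsilon\in\E$ equals the distance between two modes. By (b), the vertices of $V_i$ then share a closed neighborhood in $G_{\varepsilon_{ms}}$, of size $d_i$, say. Apply Lemma \ref{l:graph}$(ii)$. If every $d_i>\theta^-$, then $\bU$ has at most $r$ distinct rows, so $\widehat r\le r$. If some $d_i\le\theta^-$, the column space of $\bU$ contains the constant vectors and the zero-sum vectors on $V_i$, so $\widehat r\ge p_i$. By \eqref{e:criterion}, the unmodified algorithm thus satisfies, w.h.p., either $\Omega_n(\eta)$ or $\widehat r\ge\pi_{(1)}p/2$.
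\end{remark}

\section{The counterexample}

\noindent{\sc Proof of Proposition \ref{p:counter}}: Assumption $(A1)$ holds because $|\pi_i-\pi_k|\le1/11<2/11=\pi_{(1)}$. Assumption $(A4)$ holds because $\varpi=1/2$, $a\asymp n^{2/3}$ and $p=o(n^{1/6})$. Assumption $(A5)$ is clear, and $0.075<\Delta_{\min}=0.1\notin\E$. All statements below hold w.h.p. As in the proof of Theorem \ref{t:main}, $\mathcal C_{0.075}=\{V_1,\dots,V_4\}$. We compute $\mathcal C_{0.15}$ and show that it has the smaller ICSD.

\medskip
\noindent\textit{The eigengap.} In $G_{0.15}$, each class is a clique, $V_2$ is completely joined to $V_1$ and $V_3$, and there are no other edges. Put
$$
\mathbf f=\frac{\one_{V_1}}{p_1}-\frac{\one_{V_3}}{p_3},\qquad \mathbf w=\frac{\one_{V_2}}{p_2}-\frac{\one_{V_1\cup V_3}}{p_1+p_3},
$$
and let $F_i$ be the space of zero-sum vectors supported on $V_i$. Lemma \ref{l:graph}$(ii)$ and direct evaluation of $\bL\mathbf f$ and $\bL\mathbf w$ give the following table.
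$$
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|cccccc}
\text{eigenvectors}&\one_{V_1\cup V_2\cup V_3},\ \one_{V_4}&\mathbf f&F_4&F_1&F_3&F_2\oplus\bbR\mathbf w\\ \hline
\text{dimension}&2&1&p_4-1&p_1-1&p_3-1&p_2\\
\text{eigenvalue }\theta&0&p_2&p_4&p_1+p_2&p_2+p_3&p_1+p_2+p_3\\
\text{limit of }11\,\theta/p&0&2&3&5&5&8
\end{array}
$$
The dimensions add up to $p$, so this is the whole spectrum. The last gap is strictly the largest. Hence $\widehat r_{0.15}=p-p_2$.

\medskip
\noindent\textit{The clusters.} The matrix $\Pi=\bU\bU^\top$ is the orthogonal projection with kernel $F_2\oplus\bbR\mathbf w$. The isometry $\mathbf y\mapsto\bU\mathbf y$ sends the $\ell$th row of $\bU$ to $\Pi\be_\ell$, so we may run $k$-means on these vectors. For $\ell\in V_2$, they all equal $\mathbf z:=\Pi\one_{V_2}/p_2$, and $\|\mathbf z\|\le p_2^{-1/2}$. For $\ell\notin V_2$,
$$
\|\Pi\be_\ell-\be_\ell\|=\frac{|w_\ell|}{\|\mathbf w\|}\le(p_1+p_3)^{-1/2}.
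$$
So the $p-p_2$ points $\Pi\be_\ell$, $\ell\notin V_2$, are at distance $\sqrt2+o_\bbP(1)$ from one another and $1+o_\bbP(1)$ from $\mathbf z$, uniformly.

There are thus $\widehat r_{0.15}+1$ distinct points, and any initialization omits exactly one. If it omits some $\Pi\be_\ell$ with $\ell\notin V_2$, that point joins $\mathbf z$. If it omits $\mathbf z$, then $\mathbf z$ joins one such point. In both cases the first assignment yields one cluster $V_2\cup\{\ell_0\}$, with $\ell_0\notin V_2$, and otherwise single points. The new center of that cluster is within $O(1/p_2)$ of $\mathbf z$. By the distances above, no point is reassigned, and $k$-means stops. Since $|\widehat H_{\ell_0}-\mean(V_2)|\le1$,
\begin{equation}\label{e:bad}
\ICSD(\mathcal C_{0.15})=\sd(V_2\cup\{\ell_0\})\le\sd(V_2)+p_2^{-1/2}.
\end{equation}

\medskip
\noindent\textit{The selection.} The matrix $\bP\bG$ is diagonal, and for large $n$ its entries with a larger exponent exceed those with a smaller one. By the first limit in \eqref{e:eig}, uniformly in $\ell\in V_i$,
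$$
\widehat H_\ell=\breve H_i+\frac{\frac12\log\gamma_{\breve H_i}(0)+\log b_\ell+o_\bbP(1)}{\log a}.
$$
Here $b_\ell\in\{1,2\}$, $\ell\in V_i$, are the diagonal entries of $\bP$ at the coordinates with exponent $\breve H_i$, in increasing order. By the law of large numbers, the proportion of them equal to $2$ tends to $1/2$. Hence $\sd(V_i)\log a\toP\frac12\log2$ for each $i$. Since $p_2^{-1/2}\log a\toP0$, \eqref{e:bad} gives
$$
\ICSD(\mathcal C_{0.15})\log a\le\tfrac12\log2+o_\bbP(1),\qquad\text{whereas}\qquad\ICSD(\mathcal C_{0.075})\log a\toP2\log2.
$$
Therefore $\varepsilon_{ms}=0.15$ w.h.p., and then $\widehat r/p=1-p_2/p\toP9/11$. \hfill$\Box$

\end{document}
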